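\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\floatstyle{ruled}
\newfloat{algorithm}{htb}{alg}
\floatname{algorithm}{Algorithm}
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ow}{\overline w}
\newcommand{\uw}{\underline w}

\title{Constrained Coalitional Manipulation for Schulze's Rule:\\
A Trichotomy for Hereditary Classes of Partial Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaspers, Kalinowski, Narodytska and Walsh showed that a coalition can manipulate
Schulze's rule in polynomial time if its members may cast arbitrary votes. We
extend their theorem to manipulators who must each respect an individual partial
order. For weak orders we give a polynomial algorithm for any number of weighted
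manipulators. We then classify unweighted manipulation for every class of partial
orders that is closed under renaming and deleting candidates. The problem is
either polynomial, or NP-complete but polynomial for each fixed number of
manipulators, or NP-complete for a single manipulator. An explicit structural
criterion decides which case applies. These results hold in both the co-winner
and the unique winner model. Finally, we consider unconstrained manipulators when
ties between winners are broken by a priority order. The known algorithms apply
if the preferred candidate is first or last in this order. For every other
position, manipulation is NP-complete, even for one unweighted manipulator.
\end{abstract}

\section{Introduction}

Agents can sometimes improve the outcome of an election by misreporting their
preferences. Since the work of Bartholdi, Tovey and Trick~\cite{BTT}, voting
rules have been compared by how hard it is to compute such a manipulation.
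Schulze's rule~\cite{Schulze}, a Condorcet method in wide practical use, is
regarded as easy to manipulate. Parkes and Xia~\cite{PX} gave a polynomial
algorithm for a single manipulator who seeks a unique winner. Gaspers, Kalinowski,
Narodytska and Walsh~\cite{GKNW} proved that unweighted coalitional manipulation
(UCM) is polynomial for coalitions of any size. The strongest published result
known to us is due to M\"uller and Kosub~\cite{MK}. They solve weighted
coalitional manipulation (WCM) with $m$ candidates in time $O(m^5)$, given the
weighted majority graph, and refer to M\"uller's thesis for an $O(m^3)$ bound.

All these results let each manipulator cast any vote. However, an agent may have
announced its top choices already, or may be bound by a mandate. We model this by
giving each manipulator a partial order that its vote must extend. The result is
the possible winner problem of Konczak and Lang~\cite{KL}, and UCM is the case in
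which the manipulators' orders are empty. Xia and Conitzer~\cite{XC} showed that
finding possible winners is hard for many rules. For scoring rules, the problem
has also been studied on truncated ballots~\cite{BFLR}, weak orders~\cite{Kenig}
and partial chains~\cite{CK}. Dey and Misra~\cite{DM} bound the number of
undetermined pairs in a vote, and Aziz et al.~\cite{Aziz} consider partial
tournaments, in which each pair is completed independently. We know of no earlier
classification for Schulze's rule.

In this paper, we determine how far the theorem of Gaspers et al.\ extends. Let
$\R$ be any class of partial orders that is closed under renaming and deleting
candidates. Suppose that the constraints come from $\R$, and that any number of
non-manipulators cast complete votes. We introduce a parameter of a partial
order, its \emph{delay}, and prove the following trichotomy for UCM
(Theorem~\ref{thm:main}).

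\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Class $\R$ & Fixed coalition size & Any coalition size\\
\hline
finitely many non-weak orders & P & P\\
infinitely many, bounded delay & P & NP-complete\\
unbounded delay & NP-complete & NP-complete\\
\hline
\end{tabular}
\end{center}

The first row contains the theorem of~\cite{GKNW}, and also covers truncated
ballots and approval-style commitments. For weak orders our algorithm allows
weights and takes time $O(nm^2+m^3)$ with $n$ agents. It thus generalizes the
theorem of~\cite{MK} at the cubic cost quoted there. The second row contains
rankings from which one candidate is missing. The third row contains constraints
that fix just one comparison.

Our reduction for this last case also settles a question about ties. The
co-winner and unique winner models correspond to tie-breaking orders in which the
preferred candidate is first and last, respectively. Unless $\mathrm P=\mathrm{NP}$,
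these are the only tractable positions, even without constraints
(Theorem~\ref{thm:priority}).

\section{Definitions}

\textbf{Voting systems.}
Let $\C$ be a set of $m\geq2$ candidates. A \emph{vote} is a linear order $\succ$
on $\C$. A \emph{profile} lists the votes of $n$ agents, each of which has a
positive integer weight. In the unweighted case all weights are $1$. Running
times count arithmetic operations on weights.

\textbf{Schulze's voting rule.}
The \emph{weighted majority graph} (WMG) of a profile is the complete digraph on
$\C$ in which $w(x,y)$ is the weight of the agents with $x\succ y$ minus the
weight of those with $y\succ x$. The \emph{strength} of a path is its least arc
weight, and $S(x,y)$ is the largest strength of an $x$-$y$-path. For distinct
$x,y,z$, concatenating paths gives
\begin{equation}\label{eq:concat}
S(x,z)\geq\min\{S(x,y),S(y,z)\}.
\end{equation}
Candidate $x$ \emph{dominates} $y$ if $S(x,y)>S(y,x)$, and the \emph{winners} are
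the undominated candidates. Dominance is transitive~\cite[Section~4.1]{Schulze},
so a candidate is the unique winner iff it dominates all others.

\textbf{Partial orders.}
We write $>$ for a strict partial order, and say that $x$ is \emph{above} $y$ if
$x>y$. A \emph{weak order} partitions the candidates into a sequence of blocks,
with $x>y$ iff the block of $x$ comes before that of $y$. A \emph{dilemma} is a
triple $(x,y,z)$ in which $x>y$ and $z$ is incomparable to both $x$ and $y$. A
linear extension can then have $y\succ z$, and it can have $z\succ x$, but it
cannot have both. An order is weak iff incomparability is transitive, that is,
iff it has no dilemma. A class of finite partial orders is \emph{hereditary} if
it is closed under isomorphism and taking induced suborders. We count orders up
to isomorphism.

\textbf{Strategic behavior.}
An instance of \emph{constrained WCM} consists of the non-manipulators' profile
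$P^{NM}$, a preferred candidate $c$, and $k\geq1$ manipulators with weights and
partial orders $R_1,\dots,R_k$ on $\C$. A profile is \emph{legal} if it consists
of $P^{NM}$ and a linear extension of each $R_i$. We put $\eps=0$ in the
co-winner model and $\eps=1$ in the unique winner model. A profile is
\emph{successful} if
\[
S(c,x)\geq S(x,c)+\eps\qquad\text{for all }x\neq c.
\]
The task is to decide whether a successful legal profile exists.

We write \emph{$\R$-UCM} for the unweighted problem with all $R_i$ in the class
$\R$. Membership in $\R$ is a promise: algorithms need not check it, and our
reductions always respect it. All decision problems in this paper are in NP, with
the manipulators' votes as a certificate.

\section{Weighted Manipulation with Weak Orders}\label{sec:weak}

In this section every $R_i$ is a weak order. Different manipulators may have
different blocks, so they cannot in general vote alike as in~\cite{GKNW}. We show
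that they can nevertheless order all their blocks by one common ranking.

Let $\ow(x,y)$ be the weight that the arc $(x,y)$ receives if every manipulator
who is allowed to rank $x$ above $y$ does so, and put $\uw(x,y)=-\ow(y,x)$. Every
legal profile satisfies $\uw\leq w\leq\ow$. For a linear order $\Lambda$, let
$P_\Lambda$ be the legal profile in which each manipulator sorts each of its
blocks by $\Lambda$. In this profile,
\begin{equation}\label{eq:extreme}
w(x,y)=\ow(x,y)\text{ and }w(y,x)=\uw(y,x)
\quad\text{whenever $x$ precedes $y$ in $\Lambda$.}
\end{equation}

The algorithm follows the two-stage plan of Gaspers et al.~\cite{GKNW}: compute
upper bounds $U$ on the strengths of paths to $c$, and then build $\Lambda$
greedily. Lowering a bound directly to a path strength is an idea of M\"uller and
Kosub~\cite{MK}. Our version lets the range $[\uw,\ow]$ vary from arc to arc, and
assigns each bound only once.

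\subsection{Stage 1. Computing the bounds}

\begin{algorithm}[H]
\caption{Computation of $U$}\label{alg:bounds}
\begin{tabbing}
\quad\=\kill
$A:=\C$, $t:=-\infty$, $U(c):=+\infty$\\
\textbf{while} $A\neq\{c\}$ \textbf{do}\\
\> for $y\in A\setminus\{c\}$, let $\beta(y)$ be the largest $\ow$-strength of a
$c$-$y$-path within $A$\\
\> choose $x\in A\setminus\{c\}$ minimizing $\beta(x)$, and set
$t:=\max\{t,\beta(x)\}$\\
\> let $Y\ni x$ be the set reachable from $x$ within $A$ along arcs with
$\uw+\eps>t$\\
\> \textbf{if} $c\in Y$ \textbf{then} return FAIL\\
\> set $U(y):=t$ for all $y\in Y$, and $A:=A\setminus Y$\\
return $U$
\end{tabbing}
\end{algorithm}

\begin{lemma}\label{lem:sound}
If a successful legal profile exists, then Algorithm~\ref{alg:bounds} does not
fail.
\end{lemma}
\begin{proof}
Let $S$ refer to such a profile. We show by induction on the rounds that
$c\notin Y$, and that every removed candidate $y$ satisfies
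$S(y,c)+\eps\leq U(y)$. Consider a round just after $t$ is updated. Since $t$
never decreases, $S(y,c)+\eps\leq t$ for all $y\notin A$.

Suppose that $S(x,c)+\eps>t$. Then $S(c,x)>t\geq\beta(x)$, so a strongest
$c$-$x$-path contains some $y\notin A$. We have $S(y,x)\geq S(c,x)\geq S(x,c)$.
By~\eqref{eq:concat}, $S(y,c)+\eps\geq S(x,c)+\eps>t$, a contradiction. Hence
$S(x,c)+\eps\leq t$.

Every $y\in Y\setminus\{x\}$ satisfies $S(x,y)+\eps>t$. Therefore $y\neq c$, and
\eqref{eq:concat} applied to $x,y,c$ gives $S(y,c)+\eps\leq t$.
\end{proof}

\begin{lemma}\label{lem:bounds}
If Algorithm~\ref{alg:bounds} returns $U$, then the following hold.
\begin{itemize}
\item Property 1: If $U(y)<U(z)$, then $\uw(y,z)+\eps\leq U(y)$.
\item Property 2: For each $y\neq c$ there is a $c$-$y$-path of $\ow$-strength at
least $U(y)$ on which every vertex $z$ has $U(z)\geq U(y)$.
\end{itemize}
\end{lemma}
\begin{proof}
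If $U(y)<U(z)$, then $z\in A\setminus Y$ in the round that removes $y$.
Property~1 follows from the definition of $Y$.

For Property~2, take the first round in which $t$ has the value $U(y)$. In this
round $t$ increases, so it equals the minimum of $\beta$. Moreover $y\in A$, and
every $z\in A$ eventually has $U(z)\geq t$. A path attaining $\beta(y)$ is as
required.
\end{proof}

\subsection{Stage 2. Completing the votes}

We start $\Lambda$ with $c$ and repeat the following step. Let $u$ be the largest
value of $U$ on the unplaced candidates. Append an unplaced $y$ such that
$U(y)=u$ and $\ow(x,y)\geq u$ for some placed $x$.

\begin{lemma}\label{lem:complete}
This step is always possible, and $P_\Lambda$ is successful.
\end{lemma}
\begin{proof}
Apply Property~2 to an unplaced candidate of value $u$. The first unplaced vertex
on the path has value at least $u$, hence exactly $u$, and it can be appended.
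Thus $\Lambda$ is completed, and $U$ is non-increasing along it.

Let $S$ refer to $P_\Lambda$. If $y$ is appended because of $x$, then
$w(x,y)\geq U(y)$ by~\eqref{eq:extreme}, and $U(x)\geq U(y)$. By induction,
$S(c,y)\geq U(y)$ for all $y\neq c$.

As $U(c)=+\infty$, every $y$-$c$-path has an arc $(a,b)$ with
$U(a)\leq U(y)<U(b)$. Here $b$ precedes $a$ in $\Lambda$. By~\eqref{eq:extreme}
and Property~1, $w(a,b)+\eps\leq U(a)\leq U(y)$. Therefore
$S(y,c)+\eps\leq U(y)\leq S(c,y)$.
\end{proof}

\begin{theorem}\label{thm:weak}
If all constraints are weak orders, then constrained WCM can be solved in time
$O(nm^2+m^3)$ in both winner models. If there is a successful legal profile, the
algorithm finds one of the form $P_\Lambda$.
\end{theorem}
\begin{proof}
Correctness follows from Lemmas~\ref{lem:sound} and~\ref{lem:complete}. Computing
$\ow$ takes time $O(nm^2)$. Stage~1 has fewer than $m$ rounds. In each of them we
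obtain $\beta$ by the bottleneck version of Dijkstra's algorithm and $Y$ by a
graph search, in time $O(m^2)$. Stage~2 has $m-1$ steps of cost $O(m^2)$.
\end{proof}

\section{Weighted Manipulation with Bounded Delay}\label{sec:delay}

We handle a general constraint $R$ by covering its linear extensions with weak
orders that contain $R$. The generation of all weak-order extensions of an order
was studied by Bertet, Gustedt and Morvan~\cite{BGM}. Here we need a small cover,
and an explanation of what goes wrong when we do not obtain one.

Cut a linear extension $L$ of $R$ into \emph{runs} $B_1,B_2,\dots$, where each
run is the longest prefix of the remaining vote that is an antichain of $R$. For
$j\geq1$, a candidate $z\in B_{j+1}$ is \emph{late} if no member of $B_j$ is above
$z$ in $R$. The \emph{delay} $\delta(R)$ is the largest number of late candidates
in a linear extension of $R$.

\begin{lemma}\label{lem:late}
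For consecutive runs $B_j,B_{j+1}$ there are $x_j\in B_j$ and $y_j\in B_{j+1}$
with the following property. For every late $z\in B_{j+1}$, the triple
$(x_j,y_j,z)$ is a dilemma and $y_j$ precedes $z$ in $L$.
\end{lemma}
\begin{proof}
Let $y_j$ be the first member of $B_{j+1}$. As $B_j$ cannot be prolonged, some
$x_j\in B_j$ has $x_j>y_j$. So $y_j$ is not late. A late $z\in B_{j+1}$ is
incomparable to $y_j$ because runs are antichains. It is not below $x_j$ because
it is late, and it is not above $x_j$ because $L$ extends $R$.
\end{proof}

\begin{example}\label{ex:missing}
By Lemma~\ref{lem:late}, weak orders have delay $0$. Now add to a weak order $r$
new candidates, each incomparable to all others. Only a new candidate can be the
third member of a dilemma, so the delay is at most $r$.
\end{example}

\begin{lemma}\label{lem:cover}
Given $R$ and an integer $r\geq\delta(R)$, we can list in time $O(m^{2r+2})$ at
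most $m^{2r}$ weak orders such that a vote extends $R$ iff it extends one of
them.
\end{lemma}
\begin{proof}
A \emph{code} is a set of at most $r$ pairs $(z,i)$ with $z\in\C$ and
$2\leq i\leq m$. There are at most $(m(m-1)+1)^r\leq m^{2r}$ codes. To decode
one, start with $\C_1=\C$. While $\C_j\neq\emptyset$, let the $j$th block consist
of the $R$-maximal elements $z$ of $\C_j$ that occur in no pair $(z,i)$ with
$i>j$. Remove this block to obtain $\C_{j+1}$. Discard the code if a block is
empty. Decoding takes time $O(m^2)$ if we count, for each candidate, the
remaining candidates above it. Every block consists of maximal elements of what
remains, so each resulting weak order contains $R$.

Conversely, let $L$ extend $R$, with runs $B_1,B_2,\dots$, and take the code that
pairs each late candidate with the index of its run. We claim that decoding
returns the runs, so that $L$ extends a listed order. Assume inductively that
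$\C_j=B_j\cup B_{j+1}\cup\cdots$. The members of $B_j$ are maximal in $\C_j$ and
are not excluded by the code. Any other maximal element $z$ of $\C_j$ lies in
some $B_i$ with $i>j$. Since $B_{i-1}\subseteq\C_j$, no member of $B_{i-1}$ is
above $z$. So $z$ is late, and the code excludes it.
\end{proof}

\begin{theorem}\label{thm:delay}
Given integers $r_i\geq\delta(R_i)$ with sum $\Delta$, constrained WCM can be
solved in time $O(m^{2\Delta}(nm^2+m^3))$ in both winner models.
\end{theorem}
\begin{proof}
Replace each $R_i$ by a weak order from its list in Lemma~\ref{lem:cover}, in all
possible ways, and apply Theorem~\ref{thm:weak}.
\end{proof}

Manipulators with weak orders contribute nothing to $\Delta$, so any number of
them may be present.

Next we show that large delay has only two causes. Let $Q_m$ be the order on $m$
candidates with exactly one comparable pair. Call pairwise disjoint dilemmas
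$(x_j,y_j,z_j)$ \emph{independent} if, however we choose one of $y_j\succ z_j$
and $z_j\succ x_j$ for each $j$, some linear extension contains all the chosen
comparisons.

\begin{lemma}\label{lem:obstruction}
Let $r\geq1$. If $\delta(R)\geq2r^2$, then $R$ has an induced suborder $Q_{r+2}$
or $r$ independent dilemmas.
\end{lemma}
\begin{proof}
Take a linear extension $L$ with at least $2r^2$ late candidates, and let
$x_j,y_j$ be as in Lemma~\ref{lem:late}. If some run $B_{j+1}$ contains $r$ late
candidates, they induce $Q_{r+2}$ together with $x_j$ and $y_j$.

Otherwise at least $2r$ runs $B_{j+1}$ contain a late candidate $z_j$. Select $r$
such indices $j$ of the same parity. The segments $B_j\cup B_{j+1}$ of $L$ are
then disjoint, and hence so are the dilemmas $(x_j,y_j,z_j)$. In $L$ we have
$y_j\succ z_j$. No member of the segment is above $z_j$ in $R$. Moving $z_j$ to
the front of the segment therefore gives a linear extension with $z_j\succ x_j$.
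These moves can be made in any subset of the segments.
\end{proof}

\section{Unweighted Coalitional Manipulation}\label{sec:ucm}

We now prove the main result.

\begin{theorem}\label{thm:main}
Let $\R$ be a hereditary class of partial orders. The following hold in both
winner models.
\begin{enumerate}
\item If $\R$ has only finitely many non-weak orders, then $\R$-UCM is
polynomial.
\item If $\R$ has infinitely many non-weak orders and bounded delay, then
$\R$-UCM is NP-complete. For every fixed number of manipulators it is polynomial,
even with weights.
\item If $\R$ has unbounded delay, then $\R$-UCM is NP-complete for every fixed
number $k\geq1$ of manipulators.
\end{enumerate}
\end{theorem}

We use two reductions, one for each outcome of Lemma~\ref{lem:obstruction}.

\subsection{The common part of the reductions}

Given a digraph $H$ and distinct vertices $s_1,t_1,s_2,t_2$, a \emph{linkage}
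consists of an $s_1$-$t_1$-path $\pi_1$ and an $s_2$-$t_2$-path $\pi_2$ with no
common vertex. Fortune, Hopcroft and Wyllie~\cite{FHW} proved that deciding
whether a linkage exists is NP-complete. After deleting loops and subdividing all
arcs, we may assume that $H$ has no opposite arcs and no arc between $t_1$ and
$s_2$.

Every skew-symmetric function with even values is the WMG of an unweighted
profile, which can be built in time polynomial in $m$ and the largest
value~\cite{McGarvey,Debord}. We therefore specify $P^{NM}$ by \emph{listing}
arcs with positive even weights. Their reverses get the negated weights, and all
other arcs get weight $0$.

Put $T=5k$. We say that a manipulator \emph{supports} $(x,y)$ if it votes
$x\succ y$. We use three kinds of listed arcs.
\begin{center}
\begin{tabular}{|l|c|l|}
\hline
Kind & Weight in $P^{NM}$ & Final weight\\
\hline
fragile & $4k$ & $T$ if all manipulators support it, less otherwise\\
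firm & $6k$ & at least $T$\\
strong & $10k$ & more than $T$\\
\hline
\end{tabular}
\end{center}
Unlisted arcs have final weight at most $k<T-2$, and all final weights have the
parity of $T$.

Both constructions contain candidates $c,d,e$. The only listed arc entering $c$
is $(d,c)$, of weight $6k-2\eps$. The only listed arc entering $e$ is the strong
arc $(d,e)$.

\begin{lemma}\label{lem:frame}
\textup{(a)} A successful profile has a simple $c$-$d$-path of strength at least
$T$. This path uses only listed arcs and avoids $e$, and all manipulators support
its fragile arcs.

\textup{(b)} A profile is successful if all manipulators vote $c\succ d$ and
$S(c,x)\geq T$ for all $x\neq c$.
\end{lemma}
\begin{proof}
We always have $w(d,c)\geq T-2\eps$. Success implies $S(c,d)\geq T-\eps$, and
hence $S(c,d)\geq T$ by parity. This gives (a). In (b), every arc entering $c$
has weight at most $T-2\eps$, so $S(x,c)+\eps\leq T$ for all $x\neq c$.
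\end{proof}

\subsection{Many dilemmas}

The first construction uses two copies of $H$, and lets a path use each vertex in
at most one copy. Besides $c,d,e$, it has seven candidates
$p_v^1,p_v^2,z_v^1,z_v^2,q_v^1,q_v^2,h_v$ for each $v\in V(H)$. We add the
following listed arcs, where $v\in V(H)$ and $i\in\{1,2\}$.
\begin{itemize}
\item Fragile: $(p_v^i,z_v^i)$ and $(z_v^i,q_v^{3-i})$.
\item Firm: the triangle $(z_v^1,z_v^2)$, $(z_v^2,h_v)$, $(h_v,z_v^1)$; the arc
$(q_u^i,p_v^i)$ for each arc $(u,v)$ of $H$; and $(c,p_{s_1}^1)$,
$(q_{t_1}^1,p_{s_2}^2)$, $(q_{t_2}^2,d)$.
\item Strong: $(e,x)$ for all $x\notin\{c,d,e\}$.
\end{itemize}
The triples $\Theta_v^i=(q_v^{3-i},p_v^i,z_v^i)$ are pairwise disjoint. If we
write one of them as $(x,y,z)$, its fragile arcs are $(y,z)$ and $(z,x)$.

\begin{lemma}\label{lem:switch}
Suppose that the constraints satisfy the following conditions.
\begin{itemize}
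\item[\textup{(A)}] For each triple $\Theta_v^i=(x,y,z)$, some manipulator must
vote $x\succ y$.
\item[\textup{(B)}] For each selection of one fragile arc from every triple,
there is a legal profile in which all manipulators support the selected arcs and
vote $c\succ d$.
\end{itemize}
Then a successful legal profile exists iff $H$ has a linkage.
\end{lemma}
\begin{proof}
$(\Leftarrow)$: For each $v$ on $\pi_i$, select $(p_v^i,z_v^i)$ from $\Theta_v^i$
and $(z_v^{3-i},q_v^i)$ from $\Theta_v^{3-i}$. As the paths are disjoint, no
triple is used twice. Complete the selection arbitrarily and apply (B). For $v$
on $\pi_i$, the selected arcs and the triangle give $S(p_v^i,q_v^i)\geq T$.
Following $\pi_1$ and then $\pi_2$, we get $S(c,d)\geq T$. The strong arcs now
give $S(c,x)\geq T$ for all $x\neq c$, and Lemma~\ref{lem:frame}(b) applies.

$(\Rightarrow)$: Take the path from Lemma~\ref{lem:frame}(a). By (A), it contains
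at most one fragile arc of each triple. If it visits $p_v^i$, it continues along
$(p_v^i,z_v^i)$. It then cannot use $(z_v^i,q_v^{3-i})$, so it leaves the
triangle along $(z_v^{3-i},q_v^i)$. This in turn excludes
$(p_v^{3-i},z_v^{3-i})$, so the path does not visit $p_v^{3-i}$. In particular,
the superscript of its $p$- and $q$-vertices changes only on the arc
$(q_{t_1}^1,p_{s_2}^2)$. The vertices $v$ for which it visits $p_v^i$ therefore
form an $s_i$-$t_i$-path in $H$, and these two paths are disjoint.
\end{proof}

We can meet (A) and (B) by giving the dilemmas to different manipulators, or by
placing them independently in a single order.

\begin{lemma}\label{lem:many}
If a hereditary class $\R$ has infinitely many non-weak orders, then $\R$-UCM is
NP-hard.
\end{lemma}
\begin{proof}
The class contains arbitrarily large orders with a dilemma $(x,y,z)$. Each
further candidate has one of at most $27$ \emph{types}, which records whether it
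is above, below or incomparable to each of $x,y,z$. By the pigeonhole principle
and Ramsey's theorem, we find arbitrarily large sets $Z$ of candidates of one
type that are chains or antichains. One type and one of the two shapes occur for
infinitely many sizes of $Z$, and so by heredity for all sizes. Fix this type and
shape. They describe, for every $m\geq4$, an order in $\R$ on $m$ candidates.

Let $k=2|V(H)|$, with one manipulator for each triple. Fix a linear order
$\Lambda_0$ with $c\succ d$ and with $y\succ z\succ x$ on every triple $(x,y,z)$.
Each manipulator receives a copy of the order above, with its own triple as the
dilemma and all other candidates as $Z$. If $Z$ is a chain, we arrange it by
$\Lambda_0$. Then (A) holds.

For (B), consider one manipulator and contract $Z$ to a single element. The
selected arc of its triple joins incomparable elements, so some linear extension
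of the contracted order supports it. Expand the contracted element into $Z$,
sorted by $\Lambda_0$. The resulting vote is legal. It supports the selected arc
of its own triple and both fragile arcs of every other triple, and it has
$c\succ d$.
\end{proof}

\begin{lemma}\label{lem:independent}
If a hereditary class $\R$ has orders with arbitrarily many independent dilemmas,
then $\R$-UCM is NP-hard for every fixed $k\geq1$.
\end{lemma}
\begin{proof}
Number the dilemmas of an independent family. Color each pair $i<j$ by the nine
relations between the members of the $i$th and the $j$th dilemma. Independence
passes to a subfamily, and to any induced suborder containing that subfamily. By
Ramsey's theorem and heredity, there is one color such that, for every $r$, the
class contains an order consisting of $r$ independent dilemmas with all pairs of
that color. The color determines this order, so we can build it in time
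polynomial in $r$.

Take $r=3|V(H)|+1$. Identify $2|V(H)|$ of the dilemmas with the triples
$\Theta_v^i$, and one with $(c,d,e)$, so that $c>d$. From each remaining dilemma
keep one candidate to serve as an $h_v$, and delete the other two. Give the
resulting member of $\R$ to all $k$ manipulators. Condition (A) is immediate, and
(B) follows from independence.
\end{proof}

\subsection{A single comparison}\label{sec:single}

The second construction has a parameter $\ell\geq1$ and the candidates
$V(H)\cup\{c,d,e,b_1,\dots,b_\ell\}$. Besides $(d,c)$ and $(d,e)$, we list the
following arcs.
\begin{itemize}
\item Fragile: the arcs of $H$, the arcs of the path $(c,b_1,\dots,b_\ell,s_1)$,
and $(t_2,d)$.
\item Firm: $(t_1,s_2)$.
\item Strong: $(e,v)$ for all $v\in V(H)$.
\item Of weight $4k+2$: $(d,b_j)$ for all $j$.
\end{itemize}

\begin{lemma}\label{lem:single}
\textup{(a)} If $H$ has a linkage, then there is a successful profile in which
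all manipulators vote $d\succ b_1$. For $\eps=0$, its winners are exactly $c$
and $d$.

\textup{(b)} If $H$ has no linkage, then in every successful profile all
manipulators vote $b_j\succ d$ for all $j$. For $\eps=0$, the candidates
$c,d,b_1,\dots,b_\ell$ are all winners of such a profile.
\end{lemma}
\begin{proof}
(a) Let all manipulators vote
\[
c\succ\pi_2\succ d\succ b_1\succ\dots\succ b_\ell\succ\pi_1\succ\cdots,
\]
where each path is listed from its start to its end. The path
$(c,b_1,\dots,b_\ell,\pi_1,\pi_2,d)$ has strength $T$, and strong arcs lead from
$d$ to all remaining candidates. The profile is successful by
Lemma~\ref{lem:frame}(b).

Let $\eps=0$. No arc entering $d$ has weight above $T$, whereas $w(d,b_j)=T+2$.
Together with the strong arcs, this shows that $d$ dominates every candidate
outside $\{c,d\}$. Finally, $S(d,c)\geq T\geq S(c,d)$, so $d$ wins.

(b) The path from Lemma~\ref{lem:frame}(a) begins with $c,b_1,\dots,b_\ell,s_1$,
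continues within $V(H)$, and ends with $t_2,d$. If it used $(t_1,s_2)$, its parts
in $H$ before and after that arc would form a linkage. So all its arcs are
fragile, and every manipulator ranks its vertices in the order of the path. In
particular, $b_j\succ d$.

Let $\eps=0$ and $x\in\{d,b_1,\dots,b_\ell\}$. Since $w(d,b_j)=3k+2\leq T$ for
all $j$, no arc entering $x$ has weight above $T$. The path and the arc $(d,c)$
give $S(x,c)\geq T$, so $c$ does not dominate $x$. Now let $y\notin\{c,x\}$ and
$s=S(y,x)\leq T$. By~\eqref{eq:concat}, $S(y,c)\geq s$. As $c$ wins,
$S(c,y)\geq s$, and \eqref{eq:concat} gives $S(x,y)\geq s$. Hence $x$ is
undominated.
\end{proof}

\subsection{Proof of the trichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
1. Choose $m_0$ such that all orders in $\R$ on more than $m_0$ candidates are
weak. For $m>m_0$, use Theorem~\ref{thm:weak}. For $m\leq m_0$, add the
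manipulators one at a time and maintain the set of attainable WMGs. This set has
at most $(2k+1)^{m_0^2}$ members, and each manipulator has at most $m_0!$ votes.
At the end, test each WMG for success.

2. Hardness is Lemma~\ref{lem:many}. For fixed $k$, we can take $\Delta$ to be a
constant in Theorem~\ref{thm:delay}.

3. One of the two outcomes of Lemma~\ref{lem:obstruction} occurs in $\R$ for
arbitrarily large $r$. If it is the second, Lemma~\ref{lem:independent} applies.
If it is the first, then $Q_m\in\R$ for all $m\geq2$. Use the construction of
Section~\ref{sec:single} with $\ell=1$, and give each manipulator the single
constraint $d>b_1$. By Lemma~\ref{lem:single}, a successful legal profile exists
iff $H$ has a linkage.
\end{proof}

\begin{example}
A \emph{partial chain} ranks some candidates linearly and leaves each of the
others incomparable to everything. Fix $r\geq1$. The partial chains with at most
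$r$ unranked candidates form a hereditary class with infinitely many non-weak
orders. By Example~\ref{ex:missing}, it falls under case~2. The class of all
partial chains contains every $Q_m$. A vote that starts with the comparable pair
of $Q_m$ has $m-2$ late candidates, so this class falls under case~3.
\end{example}

\section{Between Unique Winner and Co-winner UCM}

In this section the manipulators are unweighted and \emph{unconstrained}, as
in~\cite{GKNW}. That paper relates the two winner models to tie-breaking for and
against the coalition. Other tie-breaking rules are known to make manipulation
hard for some voting rules~\cite{OEH,OE}. We show that this happens for Schulze's
rule with a fixed priority order, where the winner of highest priority is
elected.

\begin{theorem}\label{thm:priority}
Fix $k\geq1$ and a function $\rho$, computable in time polynomial in $m$, with
$2\leq\rho(m)\leq m-1$ for $m\geq3$. Suppose that $c$ has position $\rho(m)$ in
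the priority order. Then it is NP-complete to decide whether $k$ unconstrained
manipulators can have $c$ elected.
\end{theorem}
\begin{proof}
Use the construction of Section~\ref{sec:single} with $\ell=1$ and $\eps=0$. In
the priority order, put $b_1$ first, $d$ last and $c$ in position $\rho(m)$. If
$H$ has a linkage, Lemma~\ref{lem:single}(a) gives the winning set $\{c,d\}$, and
$c$ is elected. Otherwise $b_1$ is a winner whenever $c$ is, by
Lemma~\ref{lem:single}(b), and $c$ is never elected.
\end{proof}

Positions $1$ and $m$ give co-winner and unique winner UCM, which are
polynomial~\cite{GKNW}. The same construction also determines how well the
coalition can do when a winner is drawn uniformly at random.

\begin{theorem}\label{thm:random}
Fix $k\geq1$ and break ties uniformly at random. In polynomial time, $k$
unconstrained manipulators can find votes that elect $c$ with at least $2/m$
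times the optimal probability. Unless $\mathrm P=\mathrm{NP}$, no polynomial
algorithm guarantees the factor $(2+\eta)/m$ for a constant $\eta>0$.
\end{theorem}
\begin{proof}
If $c$ can be made the unique winner, Theorem~\ref{thm:weak} finds optimal votes.
Otherwise the optimum is at most $1/2$. If it is positive, the co-winner
algorithm achieves at least $1/m$.

For hardness, use Section~\ref{sec:single} with $\eps=0$ and the least
$\ell\geq1$ such that $\eta(\ell+2)>2(|V(H)|+1)$. As $m=\ell+|V(H)|+3$, we have
$(2+\eta)/(2m)>1/(\ell+2)$. If $H$ has a linkage, the optimum is at least $1/2$
by Lemma~\ref{lem:single}, so the algorithm would achieve more than $1/(\ell+2)$.
If $H$ has no linkage, no votes achieve this. Evaluating the output would thus
decide whether a linkage exists.
\end{proof}

\section{Conclusions}

Coalitional manipulation of Schulze's rule remains polynomial, even with weights,
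when each manipulator is bound by its own weak order. Unless
$\mathrm P=\mathrm{NP}$, a hereditary class of constraints that is tractable for
all coalition sizes can contain only finitely many other orders. For coalitions
of fixed size, the boundary is bounded delay. The vulnerability of the rule also
depends on tie-breaking, since a priority order makes manipulation NP-complete
whenever the preferred candidate is neither first nor last. These are worst-case
results in which the number of non-manipulators is unbounded. We leave open
whether constrained WCM is fixed-parameter tractable in the total delay.

\end{document}
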